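# Limits of Adaptive Label Distributionally Robust Losses: Consistency, Adaptivity and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive label distributionally robust (ALDR) losses give each instance its own temperature by maximizing a penalized cross-entropy. Zhu, Ying and Yang (2023) proved that their ALDR-KL loss is consistent for $K$ classes if the margin is zero and the penalty parameters satisfy $\alpha\lambda_0>\log K$. They used a positive margin in practice and left the convergence of their algorithm open. We determine how far these guarantees extend. (1) One explicit number, the gain of the temperature rule, governs both questions. Below gain one, the loss is top-$k$ consistent for all $k$ and all margins, and the algorithm converges. Above gain one, top-1 consistency fails for some margin, and the algorithm fails on a convex problem for every step size. (2) For ALDR-KL with any positive margin, the consistency threshold for $\alpha\lambda_0$ is $(\frac14+o(1))\log^2K$. The choice $\alpha\lambda_0=2\log K$ is inconsistent for all $K\ge1000$. (3) Changing the penalty does not help. Between entropies $3$ and $\log K-1$, the temperature of a consistent loss with a positive margin varies by a factor of at most $1+(2+o(1))\log\log K/\log K$, and the constant 2 is optimal.

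## 1. Introduction

The cross-entropy (CE) loss with margin $c$ and temperature $\lambda$ connects two classical losses. As $\lambda\to0$ it becomes the Crammer–Singer loss, which suits reliable labels. As $\lambda\to\infty$ it becomes a symmetric loss, which tolerates label noise. Zhu et al. (2023) asked for a loss that chooses between these regimes separately for each instance. Their ALDR-KL loss maximizes over $\lambda$ under the penalty $\frac\alpha2(\lambda-\lambda_0)^2$, so that confident predictions receive low temperatures.

Their consistency result (their Theorem 5) requires $c=0$. However, the large-margin behavior that motivates low temperatures requires $c>0$, and their experiments use $c=0.1$. At a fixed temperature a margin does not affect consistency, so the restriction might appear technical. Their algorithm, which alternates between the temperature and the model, has no convergence proof. This raises a question: *how much can the temperature adapt before consistency or convergence is lost?*

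The obstacle is feedback. A lower temperature raises the confidence, which lowers the temperature again. If this feedback is strong enough, one score vector has two optimal temperatures. A margin then allows two labels with tied scores to use different temperatures, and the tie becomes optimal although the labels have different probabilities. The same feedback traps the algorithm at a temperature that is too high or too low. Our contributions are as follows.

- We identify the critical strength of the feedback for a general temperature rule. Below it the loss is All-$k$ consistent for every margin. Above it, some margin destroys even top-1 consistency.
- For ALDR-KL we locate the threshold for every positive margin between explicit numbers $A(K/2)$ and $A(K)$, both asymptotic to $\frac14\log^2K$. At $\alpha\lambda_0=2\log K$ the resulting excess error stays bounded away from zero as $K$ grows.
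- We prove an asymptotically tight limit on the adaptivity of every consistent temperature rule.
- We prove that the algorithm of Zhu et al. converges below the critical strength, and give a counterexample for every rule above it.

**Table 1.** ALDR-KL with $K\ge4$ and $\alpha\lambda_0>\log K$. The column $c=0$ is due to Zhu et al. (2023). The last two columns are proved here.

| Range | $c=0$ | $c>0$ | Algorithm |
|---|---|---|---|
| $\alpha\lambda_0<A(K/2)$ | All-$k$ consistent | top-1 inconsistent for every $c$ | can fail |
| $A(K/2)\le\alpha\lambda_0<A(K)$ | All-$k$ consistent | top-1 inconsistent for some $c$ | can fail |
| $\alpha\lambda_0>A(K)$ | All-$k$ consistent | All-$k$ consistent for every $c$ | converges |

## 2. Related Work

**Consistency of multi-class losses.** Top-$k$ consistency was studied by Lapin et al. (2018), Yang and Koyejo (2020) and Cortes et al. (2024). The closest work is Zhu et al. (2023). Their general calibration theorem assumes a strongly convex regularizer, and maximizing over the temperature can destroy this property. A kink at a tie is a known obstruction to consistency in the binary case (Bartlett et al., 2006); see Wang and Scott (2023) for a multi-class extension of that theory. The losses here are cost-sensitive Fenchel–Young losses (Blondel et al., 2020). Obtaining a square-root excess risk bound from strong convexity is standard (Nowak-Vila et al., 2019). The new question is when adaptivity creates a kink that matters.

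**Learned temperatures.** Qiu et al. (2023; 2024) obtain individual temperatures by *minimizing* over $\lambda$, which is a convex problem. ALDR-KL maximizes a convex function of $\lambda$ minus a penalty, so its inner problem need not be concave.

**Variance of the log-probability.** Reeb and Wolf (2015) showed that the largest variance of $\log p_Y$, for $Y\sim p$ on $K$ points, is about $\frac14\log^2(K-1)$. This is the source of our constant $\frac14$. We need the extremal distribution at each fixed entropy, and identify it by a classical sign-change argument (Karlin and Studden, 1966). We claim no novelty for that lemma. Our counterexamples follow the familiar picture of phase coexistence and hysteresis in statistical physics.

## 3. The Adaptive LDR Losses

**Notations.** Let $\Delta_K$ be the simplex, $\ell=\log K$, and $\mathrm{sm}$ the softmax map. Let $H(s)$ be the binary entropy. For $p\in\Delta_K$, let $\kappa(p)=\sum_kp_k\log(Kp_k)$ be its KL divergence from uniform, and let $\mathrm{Var}(p)$ be the variance of $\log p_Y$ for $Y\sim p$.

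For a predictor $f$, let $\mathcal E_\psi(f)$ be its excess $\psi$-risk and $\mathcal E_k(f)$ its excess top-$k$ error, both relative to all measurable predictors. A loss is *top-$k$ consistent* if, for every data distribution, $\mathcal E_\psi(f^{(n)})\to0$ implies $\mathcal E_k(f^{(n)})\to0$. It is *All-$k$ consistent* if this holds for every $k$. Proofs are in the appendix.

### 3.1 Temperature Rules

**Definition 1.** A *temperature rule* is a non-increasing $C^1$ function $\Lambda:[0,\ell]\to(0,\infty)$. Put $h(\kappa)=\int_0^\kappa\Lambda$ and $R(p)=h(\kappa(p))$. The associated loss with margin $c\ge0$ is
$$\psi(f,y)=\Phi(f-ce_y)-f_y+c,\qquad \Phi(g)=\max_{p\in\Delta_K}\ \langle p,g\rangle-R(p).\tag{1}$$

Since $h$ is concave, $-h(\kappa)=\max_\lambda[-\lambda\kappa-\rho(\lambda)]$ for some penalty $\rho$, with the maximum at $\lambda=\Lambda(\kappa)$. Thus (1) is the ALDR construction with a general penalty.

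**Special cases.** A constant rule gives the CE loss with a margin and a fixed temperature. For $\alpha\lambda_0>\ell$, the rule $\Lambda(\kappa)=\lambda_0-\kappa/\alpha$ gives ALDR-KL. We always assume this inequality for ALDR-KL, which keeps its temperature positive.

The extremal distributions will be the *spikes*
$$\sigma(s)=\Big(s,\tfrac{1-s}{K-1},\dots,\tfrac{1-s}{K-1}\Big),\qquad \tfrac1K\le s\le1.$$
For real $M\ge2$ and $1/M\le s\le1$, define
$$\kappa_M(s)=\log M-H(s)-(1-s)\log(M-1),$$
$$b_M(s)=\log\frac{(M-1)s}{1-s},\qquad V_M(s)=s(1-s)\,b_M(s)^2,$$
with $V_M(1)=0$. Then $\kappa(\sigma(s))=\kappa_K(s)$, $\mathrm{Var}(\sigma(s))=V_K(s)$ and $\kappa_M'=b_M$.

**Definition 2.** The *gain* of a rule is
$$\theta=\max_{1/K\le s\le1}\frac{|\Lambda'(\kappa_K(s))|\,V_K(s)}{\Lambda(\kappa_K(s))}.$$

The first lemma explains why it suffices to look at spikes. The second describes the solutions of the inner problem in (1), which we call the *maximizers at $g$*.

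**Lemma 1.** If $p$ has positive entries and $\kappa(p)=\kappa_K(s)$, then $\mathrm{Var}(p)\le V_K(s)$. Moreover, $V_M\le\frac14\log^2(M-1)+1$.

**Lemma 2.** Every maximizer $p$ at $g$ is a subgradient of $\Phi$ at $g$. With $\lambda=\Lambda(\kappa(p))$, it satisfies
$$p=\mathrm{sm}(g/\lambda)\qquad\text{and}\qquad|\Lambda'(\kappa(p))|\,\mathrm{Var}(p)\le\lambda.$$

### 3.2 Consistency

All of our inconsistency results use the following construction.

**Lemma 3.** Let $c>0$ and $g_z=(z-c,z,0,\dots,0)$. If there are two distinct maximizers at $g_z$ for some $z>0$, then $\psi$ is not top-1 consistent.

**Theorem 1.** Let $K\ge2$.

(a) If $\theta<1$, then $\psi$ is All-$k$ consistent for every $c\ge0$. More precisely, with $\mu=(1-\theta)\Lambda(\ell)$,
$$\mathcal E_k(f)\le\sqrt{2\,\mathcal E_\psi(f)/\mu}\qquad\text{for all }k.$$

(b) If $\theta>1$, then $\psi$ is not top-1 consistent for some $c>0$.

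For ALDR-KL we can also treat a prescribed margin, however small. Define
$$A(M)=\max_{1/M\le s\le1}\big[\kappa_M(s)+V_M(s)\big].$$
Taking $s=1/2$ for the lower bound and using Lemma 1 for the upper bound gives
$$\tfrac14\log^2(M-1)\le A(M)\le\tfrac14\log^2(M-1)+\log M+1.$$

**Theorem 2.** Consider ALDR-KL with $K\ge4$.

(a) If $\alpha\lambda_0>A(K)$, then $\theta<1$. If $\alpha\lambda_0<A(K)$, then $\theta>1$.

(b) If $\alpha\lambda_0<A(K/2)$, then the loss is top-1 inconsistent for every $c>0$.

(c) The value $2\log K$ is below $A(K)$ for all $K\ge200$, and below $A(K/2)$ for all $K\ge1000$.

**Remark:** Zhu et al. use $\alpha\lambda_0=2\log K$, including on datasets with 200 and 1000 classes. Their experiments also normalize the logits. Our results concern the loss as defined and analyzed, with unconstrained logits, and do not dispute the reported accuracies.

The inconsistency can be large.

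**Theorem 3.** Fix $c,\lambda_0>0$ and $a>1$, and consider ALDR-KL with $\alpha\lambda_0=a\log K$. Put
$$\tau=\tanh\frac{c}{2\lambda_0(1-1/a)}.$$
For every large $K$, there are a data distribution and predictors $f^{(n)}$ with $\mathcal E_\psi(f^{(n)})\to0$ and
$$\inf_n\mathcal E_1(f^{(n)})\ge\frac{\tau}{3+2\tau}-o(1),$$
where $o(1)$ refers to $K\to\infty$.

**Remark:** For $a=2$ and $c=\lambda_0=0.1$, one of the settings of Zhu et al., the limit exceeds $0.168$.

### 3.3 Adaptivity

One might hope to retain a wide range of temperatures by choosing a better penalty. The next theorem rules this out. It compares a distribution of entropy $\ell-1$, spread over about $K/e$ labels, with one of entropy 3, spread over about 20 labels.

**Theorem 4.** Let $K\ge100$. If a rule gives a top-1 consistent loss for at least one margin $c>0$, then
$$\frac{\Lambda(1)}{\Lambda(\ell-3)}\le\frac{\log\big((K-2)\ell\big)}{\log\big((K-2)/(2\ell)\big)}=1+(2+o(1))\frac{\log\log K}{\log K}.$$
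Conversely, there are rules with $\theta<1$ for which this ratio is $1+(2+o(1))\log\log K/\log K$.

**Remark:** The limit comes from the KL divergence. Replace $\kappa(p)$ by $D=\|p-\mathbf 1/K\|_2^2$ and take $\Lambda(D)=\lambda_0(1+KD)^{-1/2}$. A distribution uniform on $m$ labels then receives temperature $\lambda_0\sqrt{m/K}$, so the temperature ranges over a factor of $\sqrt K$. The regularizer is $2\lambda_0\|p\|_2/\sqrt K$ plus a constant. Its Hessian degenerates only in the direction $p$, which is not tangent to the simplex, so it is strongly convex there. The proof of Theorem 1(a) therefore gives All-$k$ consistency for every margin.

### 3.4 Optimization

Given examples $(x_i,y_i)_{i\le n}$ and a model $f(x;w)$, let $F(w)=\frac1n\sum_i\psi(f(x_i;w),y_i)$. Let $g_i(w)=f(x_i;w)-ce_{y_i}$, with Jacobian $J_i(w)$.

Algorithm 1 of Zhu et al., written for a general rule, starts from $\lambda^i_0=\Lambda(0)$ and $m_0=0$. At step $t$ it takes a batch $B_t$ and computes
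$$\lambda_t^i=\Lambda\big(\kappa(\mathrm{sm}(g_i(w_{t-1})/\lambda^i_{t-1}))\big)\qquad(i\in B_t),$$
$$G_t=\frac1{|B_t|}\sum_{i\in B_t}J_i(w_{t-1})^\top\big(\mathrm{sm}(g_i(w_{t-1})/\lambda_t^i)-e_{y_i}\big),$$
$$m_t=\beta m_{t-1}+(1-\beta)G_t,\qquad w_t=w_{t-1}-\eta_tm_t.$$
Temperatures outside the batch are unchanged, $\beta\in[0,1)$, and $\eta_t>0$.

Call a problem *elementary* if $f(x;w)=w\in\mathbb R^K$ and every label occurs in the data. Its objective $F$ is convex.

**Theorem 5.** Suppose that $\theta<1$, $c\ge0$, and every $J_i$ is bounded and Lipschitz.

(a) With independent uniform batches of a fixed size and $\eta_t=T^{-1/2}$,
$$\frac1T\sum_{t=0}^{T-1}\mathrm E\|\nabla F(w_t)\|^2\le\frac C{\sqrt T},$$
where $C$ does not depend on $T$.

(b) With full batches, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, we have $F(w_t)\to\min F$ on every elementary problem.

**Theorem 6.** Suppose that $\theta>1$ and $c=0$. There are an elementary problem and $\varepsilon_0>0$ such that the full-batch algorithm satisfies
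$$\limsup_{t\to\infty}F(w_t)\ge\min F+\varepsilon_0$$
for every $w_0$, every $\beta\in[0,1)$, and all step sizes with $\sum\eta_t=\infty$.

**Remark:** For ALDR-KL, the threshold for convergence is therefore exactly $A(K)$. Removing the margin restores consistency below this threshold, but does not restore convergence.

## 4. Conclusions

The gain of the temperature rule determines when an adaptive LDR loss is consistent for all margins and when its alternating algorithm converges. For ALDR-KL the critical penalty is of order $\log^2K$. For any rule, consistency with a margin forces an asymptotically constant temperature over almost the whole range of entropies. We have not treated the boundary $\theta=1$, or located the exact threshold within $[A(K/2),A(K)]$ for a prescribed margin.

## References

Bartlett, P., Jordan, M., and McAuliffe, J. Convexity, classification, and risk bounds. *JASA*, 2006.

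Blondel, M., Martins, A., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 2020.

Cortes, C., Mao, A., Mohri, C., Mohri, M., and Zhong, Y. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140, 2024.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. On the duality of strong convexity and strong smoothness. Technical report, 2009.

Karlin, S. and Studden, W. *Tchebycheff Systems*. Interscience, 1966.

Lapin, M., Hein, M., and Schiele, B. Analysis and optimization of loss functions for multiclass, top-$k$, and multilabel classification. *IEEE TPAMI*, 2018.

Nowak-Vila, A., Bach, F., and Rudi, A. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

Qiu, Z.-H. et al. Not all semantics are created equal: Contrastive self-supervised learning with automatic temperature individualization. *ICML*, 2023.

Qiu, Z.-H. et al. To cool or not to cool? Temperature network meets large foundation models via DRO. arXiv:2404.04575, 2024.

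Reeb, D. and Wolf, M. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory*, 2015.

Wang, Y. and Scott, C. Unified binary and multiclass margin-based classification. arXiv:2311.17778, 2023.

Yang, F. and Koyejo, S. On the consistency of top-$k$ surrogate losses. *ICML*, 2020.

Zhu, D., Ying, Y., and Yang, T. Label distributionally robust losses for multi-class classification: Consistency, robustness and adaptivity. *ICML*, 2023. arXiv:2112.14869.

## A. Proof for Lemma 1

Let $m=\max_kp_k$ and $r=(1-s)/(K-1)$. Averaging all coordinates of $p$ except a largest one does not increase $\kappa$. Hence $\kappa_K(m)\le\kappa_K(s)$, and $0<r\le1/K\le m\le s$. Define
$$N(x)=\#\{k:\sigma(s)_k>x\}-\#\{k:p_k>x\}.$$
Then $N\ge0$ on $(0,r)$, $N\le0$ on $(r,m)$, and $N\ge0$ on $(m,1)$.

For absolutely continuous $\chi$,
$$\sum_k\chi(\sigma(s)_k)-\sum_k\chi(p_k)=\int_0^1N\chi'.$$
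The two distributions have equal mass and equal entropy. The choices $\chi=x$ and $\chi=x\log x$ therefore give $\int N=\int N\log x=0$. The choice $\chi=x\log^2x$ now gives
$$V_K(s)-\mathrm{Var}(p)=\int_0^1N(x)(\log x-\log r)(\log x-\log m)\,dx\ge0.$$

For the second claim, put $L=\log(M-1)$ and $x=\log\frac s{1-s}$. By Cauchy–Schwarz,
$$V_M(s)=\frac{(L+x)^2}{4\cosh^2(x/2)}\le\frac{(L+x)^2}{4+x^2}\le\frac{L^2}4+1.\qquad\blacksquare$$

## B. Proof for Lemma 2

The subgradient claim is immediate from (1). By concavity of $h$, every $p'\in\Delta_K$ satisfies
$$\langle p'-p,g\rangle\le R(p')-R(p)\le\lambda\big(\kappa(p')-\kappa(p)\big).$$
So $p$ maximizes $\langle\cdot,g\rangle-\lambda\kappa(\cdot)$, whose unique maximizer is $\mathrm{sm}(g/\lambda)$. In particular $p$ has positive entries.

At any positive $p$, the second derivative of $R$ in a direction $v$ with $\sum_kv_k=0$ is
$$\Lambda(\kappa(p))\sum_k\frac{v_k^2}{p_k}-|\Lambda'(\kappa(p))|\Big(\sum_kv_k\log p_k\Big)^2.\tag{2}$$
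It is non-negative at a maximizer. Take
$$v_k=p_k\Big(\log p_k-\sum_jp_j\log p_j\Big).\tag{3}$$
Both sums in (2) then equal $\mathrm{Var}(p)$, which proves the last claim. ∎

## C. Proof for Lemma 3

A maximizer at $g_z$ with temperature $\lambda$ has
$$p_2-p_1=\frac{1-e^{-c/\lambda}}{1+e^{-c/\lambda}+(K-2)e^{-z/\lambda}}.$$
This is positive and strictly decreasing in $\lambda$. By Lemma 2, distinct maximizers have distinct temperatures. We may therefore name them $p,p'$ so that $\delta=p_2-p_1$ is smaller than $\delta'=p'_2-p'_1$.

Let $f=(z,z,0,\dots,0)$. Choose a maximizer $P^y$ at each $f-ce_y$ as follows:

- $P^1=p$.
- $P^2$ is $p'$ with its first two coordinates exchanged.
- For $y\ge3$, $P^y$ is arbitrary. Lemma 2 gives $P^y_1=P^y_2$.

The stochastic matrix with rows $P^y$ is positive, so it has a positive stationary distribution $q=\sum_yq_yP^y$. The vector $\sum_yq_y(P^y-e_y)=0$ is a subgradient at $f$ of the convex function $\sum_yq_y\psi(\cdot,y)$. Thus $f$ minimizes the conditional risk under $q$.

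Subtracting the first two stationarity equations gives $q_1-q_2=-q_1\delta+q_2\delta'$, that is,
$$q_1(1+\delta)=q_2(1+\delta').\tag{4}$$
Hence $q_1>q_2$. Take a single input with label distribution $q$, and let $f^{(n)}=f+e_2/n$. By continuity $\mathcal E_\psi(f^{(n)})\to0$. Each $f^{(n)}$ predicts label 2, so $\mathcal E_1(f^{(n)})\ge q_1-q_2$. ∎

## D. Proof for Theorem 1

**(a)** If $\sum_kv_k=0$, Cauchy–Schwarz gives
$$\Big(\sum_kv_k\log p_k\Big)^2\le\mathrm{Var}(p)\sum_k\frac{v_k^2}{p_k},\qquad\|v\|_1^2\le\sum_k\frac{v_k^2}{p_k}.$$
By Lemma 1, expression (2) is at least $\mu\|v\|_1^2$. By continuity, $R$ is $\mu$-strongly convex in $\|\cdot\|_1$ on the closed simplex. The conjugate of a closed $\mu$-strongly convex function is differentiable and $(1/\mu)$-smooth in the dual norm (Kakade et al., 2009). Therefore the conditional risk $L(f)=\sum_yq_y\psi(f,y)$ satisfies
$$L(f+v)\le L(f)+\langle\nabla L(f),v\rangle+\frac{\|v\|_\infty^2}{2\mu}.\tag{5}$$

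We claim that
$$q_i\ge q_j\ \text{ and }\ f_i\le f_j\quad\Longrightarrow\quad\partial_iL(f)-\partial_jL(f)\le-(q_i-q_j).\tag{6}$$
Write $D=\partial_i\Phi-\partial_j\Phi$. It suffices to show that $\sum_yq_yD(f-ce_y)\le0$. Fix $g_i+g_j$ and all other coordinates of $g$. Since $\Phi$ is convex and permutation invariant, $D(g)$ is then an odd, non-decreasing function of $g_i-g_j$. Hence the terms with $y\notin\{i,j\}$ are non-positive.

The vectors $f-ce_i$ and $f-ce_j$ lie on the same such line, so they involve the same odd, non-decreasing function $d$. Their contribution is
$$q_i\,d(f_i-f_j-c)+q_j\,d(f_i-f_j+c)\le-(q_i-q_j)\,d(c)\le0.$$
This proves (6).

Let $I$ be a top-$k$ set of $q$ and $I'$ the set selected by $f$. Put $v=\mathbf 1_I-\mathbf 1_{I'}$, so that $\varepsilon=\langle q,v\rangle$ is the conditional excess top-$k$ error. Pairing $I\setminus I'$ with $I'\setminus I$ and applying (6) gives $\langle\nabla L(f),v\rangle\le-\varepsilon$. By (5),
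$$L(f+\mu\varepsilon v)\le L(f)-\mu\varepsilon^2/2.$$
Make this change at every input. Jensen's inequality gives $\mathcal E_\psi(f)\ge\frac\mu2\mathcal E_k(f)^2$.

**(b)** Let $\varphi(s)=R(\sigma(s))$ on $[1/K,1]$. Then
$$\varphi'(s)=\Lambda(\kappa_K(s))\,b_K(s),\qquad\varphi''(s)=\frac{\Lambda(\kappa_K(s))-|\Lambda'(\kappa_K(s))|\,V_K(s)}{s(1-s)}.$$
So $\varphi$ is strictly increasing, and it is not convex because $\theta>1$.

Let $(s_-,s_+)$ be a maximal interval on which $\varphi$ exceeds its convex envelope. On this interval the envelope is the chord of $\varphi$, with some slope $z>0$. Both $s_-$ and $s_+$ maximize $zs-\varphi(s)$. By Lemma 2 every maximizer at $ze_1$ is a spike. Hence $\sigma(s_-)$ and $\sigma(s_+)$ are both maximizers at $ze_1$.

Take $c=z$. Then $g_z=ze_2$ has two maximizers by symmetry, and Lemma 3 applies. ∎

## E. Proof for Theorem 2

**(a)** For ALDR-KL, $\theta=\max_sV_K(s)/(\alpha\lambda_0-\kappa_K(s))$, which gives the claim.

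**(b)** First consider any rule whose loss is top-1 consistent with a margin $c>0$. By Lemma 3, the maximizer $p(z)$ at $g_z$ is unique for all $z>0$. By compactness it is continuous in $z$. Let $S(z)=p_1(z)+p_2(z)$. Its temperature lies in $[\Lambda(\ell),\Lambda(0)]$, so Lemma 2 gives
$$\limsup_{z\to0}S(z)\le2/K,\qquad\lim_{z\to\infty}S(z)=1.\tag{7}$$
Thus $S(z)$ takes every value $S\in(2/K,1)$.

Fix such a value and its maximizer $p$. Let $\zeta\le\log2$ be the entropy of $(p_1,p_2)/S$. The other coordinates of $p$ are equal, so
$$\kappa(p)=\ell-H(S)-S\zeta-(1-S)\log(K-2)\ge\kappa_{K/2}(S).\tag{8}$$
The conditional means of $\log p_Y$ on $\{1,2\}$ and on its complement differ by
$$\log S-\zeta-\log\frac{1-S}{K-2}\ge b_{K/2}(S)\ge0.$$
The law of total variance gives $\mathrm{Var}(p)\ge V_{K/2}(S)$.

For ALDR-KL, Lemma 2 says that $\alpha\lambda_0\ge\kappa(p)+\mathrm{Var}(p)$. Taking the supremum over $S$ yields $\alpha\lambda_0\ge A(K/2)$.

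**(c)** For $K\ge200$, let $L=\log(K-1)\ge5.29$. Then $\log K\le L+0.01$, and $s=3/4$ gives
$$A(K)-2\log K\ge\tfrac3{16}(L+1.098)^2-1.25L-0.573.$$
For $K\ge1000$, let $L=\log(K/2-1)\ge6.21$. Then $2\log K\le2L+1.391$, and $s=0.7$ gives
$$A(K/2)-2\log K\ge0.21(L+0.847)^2-1.3L-2.002.$$
Each right-hand side is increasing on the stated range of $L$ and exceeds $0.3$ at its left endpoint. ∎

## F. Proof for Theorem 3

Implicit constants depend only on $a,c,\lambda_0$. Let $f=(z,z,0,\dots,0)$ with $z>0$, and let $\|g-f\|_\infty\le c$.

Every $p$ with $S=p_1+p_2$ has $\kappa(p)\ge S\ell-2\log2$. The function $h(\kappa)=\lambda_0(\kappa-\kappa^2/(2a\ell))$ is increasing and $\lambda_0$-Lipschitz on $[0,\ell]$. Therefore
$$\langle p,g\rangle-R(p)\le zS-h(S\ell)+O(1)=S\big(z-h(\ell)\big)-\frac{\lambda_0\ell}{2a}S(1-S)+O(1).$$
Testing the uniform distribution and $e_1$ gives $\Phi(g)\ge\max(0,z-h(\ell))-c$. So every maximizer has $S(1-S)=O(1/\ell)$. Call it *hot* if $S=O(1/\ell)$ and *cold* if $1-S=O(1/\ell)$.

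The values of $z$ for which $g_z$ has a hot maximizer form a closed subset of $(0,\infty)$. So do those for which it has a cold one. The first set contains all small $z$, the second contains all large $z$, and together they cover $(0,\infty)$. By connectedness, some $g_z$ has both a hot maximizer $p$ and a cold maximizer $p'$. Fix this $z$.

Since $\kappa(p')=\ell-O(1)$, the temperature of $p'$ tends to $\lambda_0(1-1/a)$. Hence
$$(p'_1,p'_2)\to\Big(\frac{1-\tau}2,\frac{1+\tau}2\Big).$$
In the notation of Appendix C, $\delta\to0$ and $\delta'\to\tau$.

Now let $y\ge3$. Replacing $g_z$ by $f-ce_y$ changes the objective of a distribution $r$ by $c(r_1-r_y)$. The change is $c(1-\tau)/2-o(1)$ for $p'$, and at most $o(1)$ for a hot distribution. So for large $K$, every maximizer at $f-ce_y$ is cold.

In the matrix of Appendix C, row 1 is therefore hot and all other rows are cold. Stationarity gives $1-q_1-q_2=q_1+o(1)$, and (4) gives $q_1=(1+\tau)q_2+o(1)$. Hence
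$$q_1-q_2=\frac\tau{3+2\tau}+o(1),$$
and the predictors of Appendix C prove the theorem. ∎

## G. Proof for Theorem 4

**Upper bound.** Use the continuous family $p(z)$ of Appendix E. By (7), there are $z<z'$ with $S(z)=1/\ell$ and $S(z')=1-1/\ell$. Let $\lambda,\lambda'$ be the corresponding temperatures.

At $z$, all coordinates after the second are at most $1/K$. Thus $\kappa(p(z))\le S(z)\ell=1$ and $\lambda\ge\Lambda(1)$. At $z'$, equation (8) gives $\kappa(p(z'))\ge\ell-2\log2-1>\ell-3$, so $\lambda'\le\Lambda(\ell-3)$.

Since $S/2\le p_2\le1$ and $p_3=(1-S)/(K-2)$,
$$\frac z\lambda=\log\frac{p_2(z)}{p_3(z)}\ge\log\frac{K-2}{2\ell}>0,\qquad\frac{z'}{\lambda'}\le\log\big((K-2)\ell\big).$$
Combining these inequalities with $z<z'$ proves the bound.

**Tightness.** Regard $V_K$ and $b_K$ as functions of $\kappa=\kappa_K(s)$. Choose a continuous $\chi:[0,\ell]\to[0,1]$ that equals 1 on $[1,\ell-3]$ and vanishes near both endpoints. Define $\Lambda(0)=1$ and
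$$(\log\Lambda)'=-(1-1/\ell)\,\chi/V_K.$$
This rule has gain $1-1/\ell$. Since $d\kappa/V_K=db_K/b_K$,
$$\frac{\Lambda(1)}{\Lambda(\ell-3)}=\Big(\frac{b_K(s_2)}{b_K(s_1)}\Big)^{1-1/\ell},\qquad\text{where }\kappa_K(s_1)=1,\quad\kappa_K(s_2)=\ell-3.$$
We have $|\kappa_K(s)-s\ell|\le0.7$, so $s_1$ and $1-s_2$ are both $\Theta(1/\ell)$. Hence $b_K(s_1)=\ell-\log\ell+O(1)$ and $b_K(s_2)=\ell+\log\ell+O(1)$, which gives the stated ratio. ∎

## H. Proof for Theorem 5

Throughout, $C$ denotes constants independent of time and of the step sizes. In the variable $u=\log\lambda$, the temperature update is
$$\Gamma_g(u)=\log\Lambda\big(\kappa(\mathrm{sm}(e^{-u}g))\big).$$
For $p=\mathrm{sm}(e^{-u}g)$ we have $d\kappa(p)/du=-\mathrm{Var}(p)$. By Lemma 1, $0\le\Gamma_g'\le\theta$. So $\Gamma_g$ has a unique fixed point $u^*(g)$, and Lemma 2 shows that $\nabla\Phi(g)=\mathrm{sm}(e^{-u^*(g)}g)$.

The vector (3) has $\ell_1$ norm at most $\sqrt{\mathrm{Var}(p)}\le C$. It equals both $-dp/du$ and $e^u\nabla_g\kappa(p)$. Therefore $p$ is Lipschitz in $u$, and $\Gamma_g(u)$ is Lipschitz in $g$, uniformly for $e^u\in[\Lambda(\ell),\Lambda(0)]$. By contraction, $u^*$ is Lipschitz.

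By Appendix D, $\nabla F$ is bounded and Lipschitz. Taking $p=e_y$ in (1) gives $F\ge-h(\ell)$. The vectors $G_t$ and $m_t$ are bounded, so $\|w_t-w_{t-1}\|\le C\eta_t$. Define the tracking error
$$\varepsilon_t=\frac1n\sum_i\big|\log\lambda_t^i-u^*(g_i(w_t))\big|.$$

**(a)** Write $\eta=T^{-1/2}$, and let $\pi$ be the probability that a given example is sampled. Contraction and the Lipschitz bounds give
$$\mathrm E\,\varepsilon_t\le\big(1-\pi(1-\theta)\big)\,\mathrm E\,\varepsilon_{t-1}+C\eta,$$
$$\big\|\mathrm E[G_t\mid\text{past}]-\nabla F(w_{t-1})\big\|\le C\varepsilon_{t-1}.$$
The first inequality implies $\sum_{t<T}\mathrm E\,\varepsilon_t\le C(1+\eta T)$.

As is usual for momentum, put $\tilde w_t=w_t-\frac{\eta\beta}{1-\beta}m_t$. Then $\tilde w_t=\tilde w_{t-1}-\eta G_t$ and $\|\tilde w_t-w_t\|\le C\eta$. Smoothness gives
$$\mathrm EF(\tilde w_t)\le\mathrm EF(\tilde w_{t-1})-\eta\,\mathrm E\|\nabla F(w_{t-1})\|^2+C\eta\,\mathrm E\,\varepsilon_{t-1}+C\eta^2.$$
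Sum over $t\le T$ and divide by $\eta T$.

**(b)** Let $r_t=\|m_t-\nabla F(w_{t-1})\|$. With full batches,
$$\varepsilon_t\le\theta\varepsilon_{t-1}+C\eta_t,\qquad r_t\le\beta r_{t-1}+C(\eta_{t-1}+\varepsilon_{t-1}).$$
Both sequences are therefore square-summable. By smoothness,
$$F(w_t)\le F(w_{t-1})-\eta_t\|\nabla F(w_{t-1})\|^2+C(\eta_tr_t+\eta_t^2).$$
The last term is summable, so $F(w_t)$ converges and $\liminf\|\nabla F(w_t)\|=0$.

On an elementary problem, $F$ is invariant under adding multiples of $\mathbf 1$. Its sublevel sets are bounded modulo $\mathbf 1$, because $\psi(w,y)\ge\max_kw_k-w_y-h(\ell)$ and every label occurs. Convexity gives $F(w_t)-\min F\le C'\|\nabla F(w_t)\|$ along the run, for some constant $C'$. So the limit is $\min F$. ∎

## I. Proof for Theorem 6

**The problem.** Take $s_-,s_+$ and $z$ from Appendix D(b). The function $\varphi$ lies strictly above its chord on $(s_-,s_+)$ and meets it at $s_+$. Hence $\varphi'(s^*)<z$ for some rational $s^*\in(s_-,s_+)$. Choose data with label frequencies $q=\sigma(s^*)$, so that $F(w)=\Phi(w)-\langle q,w\rangle$.

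Write $q=a_-\sigma(s_-)+a_+\sigma(s_+)$ with positive weights summing to one. Then
$$F(w)\ge-a_-\varphi(s_-)-a_+\varphi(s_+),$$
with equality exactly when both spikes are maximizers at $w$. This holds at $w^\circ=ze_1$. By Lemma 2, a maximizer determines $w$ up to a multiple of $\mathbf 1$. So the minimizers of $F$ form the line $w^\circ+\mathbb R\mathbf 1$.

**The temperature is trapped.** Since $c=0$ and the batch is full, all examples share one temperature $\lambda_t\in[\Lambda(\ell),\Lambda(0)]$. The updates are
$$\lambda_t=T_{w_{t-1}}(\lambda_{t-1}),\qquad G_t=\mathrm{sm}(w_{t-1}/\lambda_t)-q,$$
where $T_w(\lambda)=\Lambda(\kappa(\mathrm{sm}(w/\lambda)))$ is non-decreasing in $\lambda$.

The first coordinate of $\mathrm{sm}(w^\circ/\lambda)$ is strictly decreasing in $\lambda$, and equals $s^*$ at $\lambda^\circ=z/b_K(s^*)$. At this temperature,
$$T_{w^\circ}(\lambda^\circ)=\Lambda(\kappa_K(s^*))=\varphi'(s^*)/b_K(s^*)<\lambda^\circ.$$
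Let $U$ be the set of points within a sufficiently small distance of the optimal line. By continuity and compactness, there are $\xi,\xi'>0$ such that for all $w\in U$ and $\lambda\in[\Lambda(\ell),\Lambda(0)]$:

1. If $\lambda\le\lambda^\circ+\xi$, then $T_w(\lambda)\le\lambda^\circ-\xi$.
2. If $\lambda\le\lambda^\circ-\xi$, then $\mathrm{sm}(w/\lambda)_1\ge s^*+\xi'$.
3. If $\lambda\ge\lambda^\circ+\xi$, then $\mathrm{sm}(w/\lambda)_1\le s^*-\xi'$.

Suppose that $w_t\in U$ for all large $t$. By property 1, either $\lambda_t>\lambda^\circ+\xi$ for all large $t$, or $\lambda_t\le\lambda^\circ-\xi$ for all large $t$. By properties 2 and 3, the first coordinate of $G_t$ eventually has a fixed sign and magnitude at least $\xi'$. The same holds for $m_t$, with $\xi'/2$ in place of $\xi'$.

Since $\sum\eta_t=\infty$, the first coordinate of $w_t$ diverges. The sum of the coordinates of $w_t$ is constant, because every $G_t$ sums to zero. This contradicts $w_t\in U$.

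Thus $w_t$ lies outside $U$ infinitely often. By convexity, $F-\min F$ outside $U$ is at least its minimum $\varepsilon_0$ on the boundary of $U$. That boundary is compact modulo $\mathbf 1$ and contains no minimizer, so $\varepsilon_0>0$. Neither $U$ nor $\varepsilon_0$ depends on $w_0$, $\beta$ or the step sizes. ∎
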